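# On the price of invertibility in bi-Lipschitz normalizing flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A bi-Lipschitz normalizing flow has two constants: $L_1$ for the normalizing map and $L_2$ for the generator. The standard lower bounds on its Total Variation error use these constants one at a time. We show that imposing both can be fatal even when each one alone is harmless.

We construct smooth positive densities on $\mathbb R^d$ that flows fit arbitrarily well with $L_1=1$, and within $\varepsilon$ with $L_2=O(\log^2(d/\varepsilon))$. A shallow non-invertible decoder with a bounded Lipschitz constant generates them exactly. Yet every mixture of $K$ flows with both constants at most $L$ has error at least $1-(K+3)e^{-cd/L^2}$, whatever its architecture. The obstruction combines topology with Gaussian isoperimetry, and the hard targets come from locally testable codes. Finally, we draw consequences for optimal transport and diffusion samplers, and examine the usual remedies.

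## 1 Introduction

A bijection $F$ of $\mathbb R^d$ is $(L_1,L_2)$-bi-Lipschitz when
$$\forall x,x',\qquad |x-x'|/L_2\le |F(x)-F(x')|\le L_1|x-x'| .$$

Normalizing flows are kept in this class because large constants make inversion unreliable (Behrmann et al., 2021). Verine et al. (2022) asked what this costs in expressivity and found two obstructions. Dense sets require a large $L_1$, and sparse balls require a large $L_2$. They proposed Gaussian mixture latents as a remedy.

Each of their bounds involves a single constant. This leaves a question of Cantor–Schröder–Bernstein type. If a target can be fitted with a small $L_1$, and also with a small $L_2$, can it be fitted with both at once? A positive answer would reduce the expressivity of flows to two one-sided problems, and stable inversion would come at no extra cost.

We prove that the answer is negative by a margin polynomial in the dimension. For an infinite sequence of dimensions $d$, we give an explicit target with the following behavior.

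| Model | Total Variation (TV) error |
|---|---|
| Non-invertible generator with Lipschitz constant $O(1)$ | $0$ |
| Flow with $L_1=1$ | arbitrarily small |
| Flow with $L_2=O(\log^2(d/\varepsilon))$ | at most $\varepsilon$ |
| Any mixture of $K$ flows with $L_1,L_2\le L$ | at least $1-(K+3)e^{-cd/L^2}$ |

A single accurate flow with $L_2\le\sqrt d/4$ must have condition number $L_1L_2\ge cd$. Without any restriction on $L_2$, the best condition number lies between $cd^{3/4}/\log d$ and $Cd$. We do not close this last gap.

**Outline of the paper.** Section 2 fixes the setting and states the known results we use. Section 3 gives a general bound, the main theorems and a comparison with earlier work. Section 4 treats spiked matrices and deterministic samplers. Section 5 discusses remedies, and Section 6 concludes. The proofs are in Appendix A.

## 2 Background

### 2.1 Bi-Lipschitz normalizing flows

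We write $Q_n$ for the standard Gaussian on $\mathbb R^n$, $Q=Q_d$, $q$ for the density of $Q$, and $\Phi$ for the normal distribution function. The letters $c,C$ denote positive absolute constants that may change from line to line.

An *$(L_1,L_2)$-flow* is an $(L_1,L_2)$-bi-Lipschitz bijection $F$ of $\mathbb R^d$. Its generator is $G=F^{-1}$, its model is $\widehat P=G_\#Q$, and its *condition number* is $L_1L_2\ge1$. A *mixture of $K$ flows* is a convex combination of $K$ such models. We place no limit on depth, width or number of parameters.

### 2.2 Assessing the expressivity

The error on a target $P^*$ is $\mathcal D_{\rm TV}(P^*,\widehat P)=\sup_A|P^*(A)-\widehat P(A)|$. The Pinsker and Bretagnolle–Huber inequalities relate it to the likelihood:
$$2\mathcal D_{\rm TV}^2\le \mathcal D_{\rm KL}(P^*\|\widehat P),\qquad \tfrac12e^{-\mathcal D_{\rm KL}(P^*\|\widehat P)}\le1-\mathcal D_{\rm TV}.$$

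### 2.3 Known results

The first three facts are classical (Ledoux, 2001).

- **Concentration.** If $f$ is $L$-Lipschitz, then $Q_n(f-\mathbb Ef\ge t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.
- **Isoperimetry.** If $Q_n(A)=\Phi(a)$, the open $\delta$-neighborhood of $A$ has measure at least $\Phi(a+\delta)$.
- **Log-Sobolev inequality.** Together with Jensen's inequality, it implies that a bounded Lipschitz $\psi$ vanishing outside a set of Gaussian measure at most $p$ satisfies
$$\log(1/p)\,\mathbb E\psi^2\le2\,\mathbb E|\nabla\psi|^2.\tag{1}$$
- **Contraction theorem** (Caffarelli, 2000; see Chewi and Pooladian, 2023, for this form). Let $p$ be a smooth positive density with a finite second moment and $-\nabla^2\log p\preceq I$. Then the optimal transport map from $p$ to $Q$, which is the gradient of a convex function, is 1-Lipschitz.
- **Good locally testable codes** (Panteleev and Kalachev, 2022, Theorem 1; independently Dinur et al., 2022). There are constants $\alpha,\omega>0$ such that, for infinitely many $n$, there is a $0/1$ matrix $H$ with $n$ columns and the following properties. It has no zero row and at most $\omega$ ones in each row and column. Its kernel $\mathcal C\subset\mathbb F_2^n$ has dimension and minimum distance at least $\alpha n$. With Hamming weight and distance,
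$$\mathrm{wt}(Hx)\ge\alpha\,\mathrm{dist}(x,\mathcal C)\qquad\text{for all }x\in\mathbb F_2^n.\tag{2}$$

## 3 Lower bounds on the TV distance

We look at targets whose hidden variable can be recovered from a sample only up to a finite symmetry, such as a sign. A bi-Lipschitz flow would resolve this ambiguity in a stable way. Isoperimetry shows that this can be done on very little mass.

### 3.1 A first bound based on a hidden symmetry

**Definition (Target with a hidden symmetry).** Let a finite group $\Gamma\neq\{1\}$ act by isometries on a compact metric space $(\mathcal M,\rho)$. Let $E:\mathcal M\to\mathbb R^d$ be continuous and $\Gamma$-invariant, and let $\Theta:\mathbb R^n\to\mathcal M$ be Borel. The target $P^*$ is the law of
$$X(Z,W)=E(\Theta(Z))+W,\qquad (Z,W)\sim Q_{n+d}.$$
We require constants $s,\lambda>0$, a seminorm $\|\cdot\|\le|\cdot|$ on $\mathbb R^d$ and a closed set $\Omega\subset\mathbb R^n$ such that:

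1. $\rho(a,ga)>20s$ for all $a$ and all $g\ne1$;
2. $\min_g\rho(a,gb)\le\|E(a)-E(b)\|$ for all $a,b$;
3. $\Theta$ is $\lambda$-Lipschitz on $\Omega$, $X$ is $\lambda$-Lipschitz on $\Omega\times\mathbb R^d$, and $\Theta_\#(Q_n|_\Omega)$ is $\Gamma$-invariant.

We set $\beta=1-Q_n(\Omega)\,Q(\|W\|\le s)$ and $t_\Gamma=-\Phi^{-1}(1/|\Gamma|)\ge0$.

**Theorem 1 (Bi-Lipschitz flows fail to capture a hidden symmetry).** *Let $\widehat P$ be a mixture of $K$ $(L_1,L_2)$-flows, and let $\delta=s/(2\lambda L_1L_2)$. Then*
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ge1-\beta-Ke^{-t_\Gamma\delta-\delta^2/2}-2e^{-s^2/(32L_2^2)} .$$

Suppose that a flow puts appreciable mass near $E(\mathcal M)$. Then most of the latent Gaussian can be contracted to a point while its image stays near $E(\mathcal M)$. Following the hidden variable along this contraction selects one of its $|\Gamma|$ possible values. Since $F$ is Lipschitz, nearby data points receive consistent selections.

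The part of $(Z,W)$-space covered by the flow therefore splits into $|\Gamma|$ sheets of equal mass, at distance $2\delta$ from each other. Their total mass is at most $e^{-t_\Gamma\delta-\delta^2/2}$. The details are in Appendix A.1.

### 3.2 Bounds based on locally testable codes

Theorem 1 is strongest when $\Gamma$ is exponentially large, $s$ is of order $\sqrt d$, and $\lambda$ is bounded. The rate, the distance and the local testability of a code supply these three properties.

Take $H$ from Section 2.3. Let $B=\binom{2I_n}{H}$, viewed as an integer matrix with $m\le(1+\omega)n$ rows. Identify $\mathbb R^d$ with $\mathbb C^m$, so that $d=2m$. The *code target* $P^*_d$ is the law of
$$X=R\,e^{iB\Theta(Z)}+W,\qquad \Theta(z)=\big(2\pi\Phi(z_j)\big)_{j\le n}.\tag{3}$$
The exponential acts coordinatewise, and $R$ is an absolute constant fixed in Appendix A.2. Thus $P^*_d$ is the uniform measure on a flat torus, plus unit Gaussian noise. Its density is smooth and positive everywhere. The statements below hold for all large $d$ in this family.

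**Theorem 2 (The two constraints together fail).** *Every mixture of $K$ $(L_1,L_2)$-flows satisfies*
$$\mathcal D_{\rm TV}(P_d^*,\widehat P)\ge1-Ke^{-cd/(L_1L_2)}-2e^{-d/(4L_2^2)}-e^{-2d}.\tag{4}$$
*In particular, if $L_1,L_2\le L$, then*
$$\mathcal D_{\rm TV}(P_d^*,\widehat P)\ge1-(K+3)e^{-cd/L^2},\qquad \mathcal D_{\rm KL}(P_d^*\|\widehat P)\ge \frac{cd}{L^2}-\log(2K+6).$$
*If $L_2\le\sqrt d/4$, an error of at most $1/2$ requires $L_1L_2\log(3K)\ge cd$.*

For fixed constants, the model and the target are almost mutually singular, and the loss in nats per dimension does not vanish. The proof is in Appendix A.2.

The bound (4) says nothing when $L_2\gg\sqrt d$. In that regime a contraction built from many small random steps still gives a lower bound, proved in Appendix A.3.

**Theorem 3 (Every accurate flow is ill-conditioned).** *If an $(L_1,L_2)$-flow satisfies $\mathcal D_{\rm TV}(P_d^*,\widehat P)\le1/10$, then $L_1L_2\ge c\,d^{3/4}/\log d$.*

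### 3.3 Each constraint alone is harmless

**Theorem 4 (One-sided models succeed).**

*(a) $P_d^*$ is exactly a $C$-Lipschitz image of $Q_{n+d}$.*

*(b) For every $L_2\ge1$, some $(1,L_2)$-flow has $\mathcal D_{\rm KL}(P_d^*\|\widehat P)\le R^2d/(4L_2)$.*

*(c) For every $\varepsilon\in(0,1/2)$, some flow with $L_2\le C\log^2(d/\varepsilon)$ and $L_1<\infty$ has $\mathcal D_{\rm TV}(P_d^*,\widehat P)\le\varepsilon$.*

Therefore, no lower bound that uses only one of the two constants can explain Theorem 2.

By (a), the target satisfies Gaussian isoperimetric and log-Sobolev inequalities with dimension-free constants, so it has no separated modes. Part (b) is a quick consequence of the contraction theorem, and shows that condition number $O(d)$ suffices for any fixed error. Part (c) comes from a heat flow that also diffuses along rotations. The proofs are in Appendix A.4.

### 3.4 Comparison to related work

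The bounds of Tanielian et al. (2020), Salmona et al. (2022) and Tam et al. (2026) constrain the generator alone. Those of Verine et al. (2022) constrain one direction at a time. Theorem 4 shows that the failure found here is of a different kind.

Cornish et al. (2020) use both directions. They show that the bi-Lipschitz constant diverges as the error tends to zero, provided the two supports are not homeomorphic. Here both supports are $\mathbb R^d$, the bound is quantitative, and the error tends to one. Without uniform Lipschitz bounds, topological defects can be confined to small sets (Kvalheim and Sontag, 2024), and flows are dense in TV (Iske and Schönlieb, 2026). Our results measure what this confinement costs in high dimension.

The closest separation between flows and general generators is due to Koehler et al. (2021). It counts parameters and applies to invertible networks of limited size. Theorem 2 applies to all bi-Lipschitz maps.

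Several ingredients are borrowed.

- The Gaussian rotation in Lemma 10 is the Maurey–Pisier argument (Pisier, 1986). Averaging over the apex of a cone is a standard filling technique (Gromov, 2010).
- Playing concentration against group actions goes back to Gromov and Milman (1983).
- Quotients by codes were used for non-embeddability by Khot and Naor (2006). The cost of cutting a torus open is the foam problem studied by Kindler et al. (2008).
- Theorem 4(c) adapts the heat-flow transport of Kim and Milman (2012) and Mikulincer and Shenfeld (2023). Its lift to a larger space is a Cheeger deformation.

## 4 Examples

### 4.1 Spiked matrices

The obstruction already appears in a standard model, with no codes and $\Gamma=\{\pm1\}$. Identify $\mathbb R^d$ with the symmetric $n\times n$ matrices under the Frobenius norm.

**Corollary 5 (Flows fail on rank-one signals).** *Let $P^*$ be the law of $50\sqrt n\,vv^\top+W$, with $v$ uniform on the unit sphere. Every mixture of $K$ $(L_1,L_2)$-flows satisfies*
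$$\mathcal D_{\rm TV}(P^*,\widehat P)\ge1-Ke^{-cn/(L_1L_2)^2}-2e^{-n/(4L_2^2)}-Ce^{-cn}.$$

### 4.2 Optimal transport and diffusion samplers

One might hope that a large Lipschitz constant is needed only on rare inputs. This is not the case.

**Corollary 6 (Instability on almost all the mass).** *Let $F$ be a 1-Lipschitz homeomorphism of $\mathbb R^d$ with $\mathcal D_{\rm TV}(F_\#P^*_d,Q)\le\varepsilon$. If $F^{-1}$ is $L$-Lipschitz on a Borel set $S_0$, with $L\ge1$, then*
$$Q(S_0)\le\varepsilon+4e^{-cd/L^2}.$$

This applies to the optimal transport map with $\varepsilon=0$. That map is 1-Lipschitz by the contraction theorem, and is a homeomorphism because both densities are smooth and positive (Cordero-Erausquin and Figalli, 2019).

It also applies to the probability flow $\dot x=-\nabla\log(p_t/q)$ of the variance-preserving diffusion, with $\varepsilon\to0$ as the horizon grows. Indeed, each $p_t$ is a mixture of unit-variance Gaussians. Hence $\log(p_t/q)$ is convex and the flow is 1-Lipschitz.

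Both samplers thus have Lipschitz constant at least $c\sqrt d$ on every set of latent mass $1/2$, although an exact $C$-Lipschitz sampler exists.

## 5 Discussion on the potential remedies

Replacing the latent by $\mathcal N(\mu,\sigma^2I)$ changes the constants to $(L_1/\sigma,L_2\sigma)$ and preserves their product. An isotropic Gaussian mixture latent therefore gives a mixture of flows with a common condition number. Another frequent remedy is to pad the data with independent Gaussian coordinates.

**Corollary 7 (Mixtures and padding).**

*(a) Every mixture of $K$ flows, each with its own constants and with condition number at most $\kappa$, satisfies*
$$\mathcal D_{\rm TV}(P_d^*,\widehat P)\ge1-Ke^{-cd/\kappa}-3e^{-cd/\kappa^2}.$$

*(b) For every $k$, the bound (4) holds unchanged for flows on $\mathbb R^{d+k}$ and the target $P_d^*\otimes Q_k$.*

For $\kappa\le c\sqrt d$, an accurate mixture therefore needs $e^{cd/\kappa}$ components, even with learned weights, means and variances.

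A continuous latent index, as advocated by Cornish et al. (2020), does remove the obstruction. The single additive coupling layer
$$(z,w)\mapsto(z,\,w+Re^{iB\Theta(z)})$$
is a $(C,C)$-flow, and its last $d$ outputs have law $P_d^*$. Well-conditioned flows are thus not closed under taking marginals, even approximately. The drawback of this remedy is that the likelihood becomes an integral over $z$.

## 6 Conclusion

The expressivity of bi-Lipschitz flows is not determined by their two constraints taken separately. A discrete ambiguity in the hidden variable can make a smooth, concentrated target inaccessible to every well-conditioned flow, and to every subexponential mixture of such flows.

We leave two questions open. The first is whether the exponent $3/4$ in Theorem 3 can be raised to $1$; only the range $\sqrt d\ll L_2\ll d$ is in doubt. The second is whether the logarithm in Theorem 4(c) can be removed.

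## Appendix A. Proofs

### A.1 Proof of Theorem 1

Let $D(x)=\min_a\|x-E(a)\|$, which is 1-Lipschitz. In the three lemmas below, $G:\mathbb R^d\to\mathbb R^d$ is any $L_2$-Lipschitz map and $f=D\circ G$.

A *contraction* is a continuous map $h:\mathbb R^d\times[0,1]\to\mathbb R^d$ such that $h(\cdot,0)$ is constant, $h(\cdot,1)$ is the identity, and every $h(\cdot,\tau)$ is 1-Lipschitz. We set
$$M_h(y)=\max_\tau f(h(y,\tau)).$$
This function is $L_2$-Lipschitz.

**Lemma 8 (Selecting the hidden variable).** *Let $S\subset\{M_h\le2s\}$ be compact. There is a map $\hat a:S\to\mathcal M$ such that $\|G(y)-E(\hat a(y))\|\le2s$, and such that $\rho(\hat a(y),\hat a(y'))\le5s$ whenever $|y-y'|\le s/L_2$.*

*Proof.* By uniform continuity, choose $0=\tau_0<\dots<\tau_k=1$ so that the points $x_j(y)=G(h(y,\tau_j))$ satisfy $|x_{j+1}(y)-x_j(y)|\le s$ on $S$.

We choose successively points $a_j(y)$ with $\|x_j(y)-E(a_j(y))\|\le2s$. Since $x_0$ does not depend on $y$, we take $a_0$ independent of $y$. Any admissible $a_{j+1}(y)$ satisfies $\|E(a_j(y))-E(a_{j+1}(y))\|\le5s$. By condition 2, we may replace it by a translate so that
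$$\rho(a_j(y),a_{j+1}(y))\le5s.$$

Now let $|y-y'|\le s/L_2$, so that $|x_j(y)-x_j(y')|\le s$ for every $j$. Write $a_j=a_j(y)$ and $a_j'=a_j(y')$. We show by induction that $\rho(a_j,a_j')\le5s$.

If this holds at step $j$, then $\rho(a_{j+1},a'_{j+1})\le15s$. Condition 2 also gives some $g$ with $\rho(a_{j+1},ga'_{j+1})\le5s$. Hence $\rho(a'_{j+1},ga'_{j+1})\le20s$, and $g=1$ by condition 1. This completes the induction, and we take $\hat a=a_k$. ∎

**Lemma 9 (Separated sheets).** *Assume in addition that $|y-y'|\le L_1|G(y)-G(y')|$ on $S$, with $L_1L_2\ge1$. Then*
$$V=\{(z,w):z\in\Omega,\ \|w\|\le s,\ X(z,w)\in G(S)\}$$
*is a union of closed sets $(V_g)_{g\in\Gamma}$ of equal Gaussian measure, at mutual distance at least $2\delta$. Consequently $Q_{n+d}(V)\le e^{-t_\Gamma\delta-\delta^2/2}$.*

*Proof.* Consider the closed set
$$\tilde V=\{(a,w):\|w\|\le s,\ E(a)+w\in G(S)\}.$$
For $(a,w)\in\tilde V$, let $y\in S$ be the unique point with $G(y)=E(a)+w$. It depends continuously on $(a,w)$ and is unchanged when $\Gamma$ acts on $a$.

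Since $\|E(a)-E(\hat a(y))\|\le3s$, conditions 1 and 2 give a unique $g$ with $\rho(a,g\hat a(y))\le3s$. This label partitions $\tilde V$ into sets $\tilde V_g$, and $\tilde V_g=g\tilde V_1$.

Take two points with labels $g,g'$ such that $\rho(a,a')\le s$ and $|y-y'|\le s/L_2$. Lemma 8 gives
$$\rho(g\hat a(y),g'\hat a(y))\le3s+s+3s+5s,$$
so $g=g'$. In particular the label is locally constant, and each $\tilde V_g$ is closed.

Let $V_g=\{(z,w):z\in\Omega,\ (\Theta(z),w)\in\tilde V_g\}$. By condition 3, these sets are closed and have equal measure. Two points of $V$ at distance at most $2\delta=s/(\lambda L_1L_2)$ satisfy $\rho(a,a')\le s$ and $|y-y'|\le s/L_2$. They therefore have the same label.

The open $\delta$-neighborhoods of the $V_g$ are thus disjoint, and one of them has measure at most $1/|\Gamma|=\Phi(-t_\Gamma)$. By isoperimetry,
$$\frac{Q_{n+d}(V)}{|\Gamma|}\le\Phi(-t_\Gamma-\delta)=\int_{t_\Gamma}^\infty\frac{e^{-(v+\delta)^2/2}}{\sqrt{2\pi}}\,dv\le\frac{e^{-t_\Gamma\delta-\delta^2/2}}{|\Gamma|}.\qquad∎$$

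**Lemma 10 (A good contraction).** *Some contraction $h$ satisfies $Q(f\le s,\ M_h>2s)\le2e^{-s^2/(32L_2^2)}$.*

*Proof.* If $s<3L_2$, the right side exceeds 1. If $\mathbb Ef\ge5s/4$, concentration already bounds $Q(f\le s)$ as required. Assume that neither holds.

Let $Y,Y'\sim Q$ be independent and put $Y_\theta=Y\sin\theta+Y'\cos\theta$. For each $\theta$, the vectors $Y_\theta$ and $\dot Y_\theta$ are independent standard Gaussians. Hence
$$\mathbb E\max_{0\le\theta\le\pi/2}f(Y_\theta)\le\mathbb Ef+\int_0^{\pi/2}\mathbb E|\langle\nabla f(Y_\theta),\dot Y_\theta\rangle|\,d\theta\le\frac{5s}4+\sqrt{\frac\pi2}\,L_2\le\frac{7s}4 .$$
So for some value $y'$ of $Y'$, the contraction $h(y,\tau)=y\sin(\pi\tau/2)+y'\cos(\pi\tau/2)$ has $\mathbb EM_h\le7s/4$. Concentration for $M_h$ concludes the proof. ∎

**Lower bound on the TV.** Fix $\eta>0$ and a closed ball of $Q$-measure at least $1-\eta$. For each generator $G_i$ of the mixture, take $h_i$ from Lemma 10, and let $S_i$ be the part of this ball where $M_{h_i}\le2s$. Consider the event
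$$A=\{D\le s\}\setminus\bigcup_{i\le K}G_i(S_i).$$
By Lemma 10, every component gives $A$ mass at most $2e^{-s^2/(32L_2^2)}+\eta$. The same bound then holds for $\widehat P(A)$.

On the other hand, $X\in A$ whenever $Z\in\Omega$, $\|W\|\le s$, and $(Z,W)$ avoids the $K$ sets given by Lemma 9. Thus
$$P^*(A)\ge1-\beta-Ke^{-t_\Gamma\delta-\delta^2/2}.$$
Subtract the two bounds and let $\eta\to0$. ∎

### A.2 Proof of Theorem 2

Let $\mathcal M=(\mathbb R/2\pi\mathbb Z)^n$ with its flat distance $d_{\mathbb T}$. The group $\Gamma=\pi\mathcal C$ acts by translations, and $E(\phi)=Re^{iB\phi}$ is $\Gamma$-invariant. We use the Euclidean norm as the seminorm.

**Condition 2.** Write $\phi=\pi x+v$ with $x\in\mathbb Z^n$ and $v\in[-\pi/2,\pi/2]^n$. Let $\Delta=|e^{iB\phi}-\mathbf 1|$.

Since $|e^{2i\phi_j}-1|=2|\sin v_j|\ge|v_j|$, the first $n$ rows of $B$ give $|v|\le\Delta$. The operator norm of $H$ is at most $\omega$, so the other rows give
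$$2\sqrt{\mathrm{wt}(Hx\bmod2)}=|e^{i\pi Hx}-\mathbf1|\le|e^{iH\phi}-\mathbf 1|+|Hv|\le(1+\omega)\Delta .$$
By (2),
$$d_{\mathbb T}(\phi,\Gamma)\le|v|+\pi\sqrt{\mathrm{dist}(x\bmod 2,\mathcal C)}\le\frac\Delta{c_0},\qquad \frac1{c_0}=1+\frac{\pi(1+\omega)}{2\sqrt\alpha}.$$
As $|E(\phi)-E(\phi')|=R|e^{iB(\phi-\phi')}-\mathbf1|$, condition 2 holds with $\rho=c_0R\,d_{\mathbb T}$.

**Condition 1.** Take $s=3\sqrt d$. For $g\neq1$ we have $\rho(a,ga)\ge c_0R\pi\sqrt{\alpha n}$. Since $d\le2(1+\omega)n$, this exceeds $20s$ for a large enough absolute constant $R$, which we now fix.

**Condition 3.** Take $\Omega=\mathbb R^n$. The map $\Theta$ sends $Q_n$ to the uniform measure and is $\sqrt{2\pi}$-Lipschitz for $d_{\mathbb T}$. The map $E$ is $R(2+\omega)$-Lipschitz for $d_{\mathbb T}$. So $\lambda$ can be taken to be an absolute constant. This also proves Theorem 4(a).

**Lower bound on the TV.** Concentration gives $\beta\le e^{-2d}$. Since $|\Gamma|\ge2^{\alpha n}$ and $\Phi(-t)\ge e^{-(t+1)^2/2}/\sqrt{2\pi}$ for $t\ge0$, we have $t_\Gamma\ge c\sqrt d$ for large $d$. Thus $t_\Gamma\delta\ge cd/(L_1L_2)$, and Theorem 1 gives (4). The other claims follow from (4), from $L\ge1$, and from the Bretagnolle–Huber inequality. ∎

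We record one more estimate, a form of the dense-ball bound of Verine et al. (2022). The set $\{D\le s\}$ lies in a ball of radius $(R+3)\sqrt d$. Bounding the Gaussian density by its maximum shows that any ball of radius $b\sqrt d$ has $Q$-measure at most $(b\sqrt e)^d$. Hence every flow satisfies
$$\widehat P(D\le s)\le\big(\sqrt e\,(R+3)L_1\big)^d.\tag{5}$$

### A.3 Proof of Theorem 3

Let $G=F^{-1}$ and $f=D\circ G$. We have $Q(f\le s)=\widehat P(D\le s)\ge7/8$, so (5) gives $L_1\ge c$. This settles the case $L_2\ge d$, and Theorem 2 settles the case $L_2\le\sqrt d/4$.

In the remaining case, $r=s/L_2$ lies in $[3/\sqrt d,12]$ and $\bar f=f/s$ is $1/r$-Lipschitz. Put
$$\ell=\log d,\qquad\theta=\frac r{16\sqrt\ell},\qquad N=\Big\lceil\frac{16\ell}{\theta^2}\Big\rceil,\qquad U=16\ell\,\min\{1,(\bar f-1)_+\}.$$
Note that $N\le C\ell^2/r^2\le Cd\ell^2$.

**A random contraction.** For $\xi\in(\mathbb R^d)^N$, define $y_0=y$ and $y_j=y_{j-1}\cos\theta+\xi_j\sin\theta$. Join consecutive points by the arcs $y_{j-1}\cos\varphi+\xi_j\sin\varphi$, for $0\le\varphi\le\theta$. Finish with the segment from $y_N$ to $y_N-y\cos^N\theta$.

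Each point of this path has the form $by+\zeta$, where $b\in[0,1]$ and $\zeta$ do not depend on $y$. At the endpoint, $b=0$. Run backwards, the path is a contraction $h_\xi$. We write $M_\xi=M_{h_\xi}/s$.

**Reweighting.** Let
$$\mu(y)=\int e^{-U(y\cos\theta+\zeta\sin\theta)}\,dQ(\zeta),\qquad k_\xi(y)=\prod_{j=1}^N\frac{e^{-U(y_j)}}{\mu(y_{j-1})}.$$
For each $y$, the function $\xi\mapsto k_\xi(y)$ is a probability density with respect to $Q^{\otimes N}$. Under it, $(y_j)$ is a Markov chain, and
$$\nabla_y\log k_\xi(y)=\sum_{j=1}^N\cos^j\theta\,\Big(\mathbb E[\nabla U(y_j)\mid y_{j-1}]-\nabla U(y_j)\Big).$$
The summands are martingale differences. Therefore, for every $y$,
$$\int|\nabla_y\log k_\xi(y)|^2\,k_\xi(y)\,dQ^{\otimes N}(\xi)\le N(16\ell/r)^2\le C\ell^4/r^4.\tag{6}$$

**The path stays near the data.** The chain is reversible for the probability measure $\nu$ proportional to $e^{-U}\mu\,Q$. The normalizing constant is at least $3/4$, because $Q(U=0)\ge7/8$.

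Start the chain from $\nu$. Each pair $(y_{j-1},\xi_j)$ then has density at most $\frac43e^{-U(y_{j-1})-U(y_j)}$ with respect to $Q\otimes Q$. In particular,
$$\mathbb P(\bar f(y_j)>5/4)\le\tfrac43d^{-4}\qquad(0\le j\le N).$$

Let $T_j$ be the total variation of $\bar f$ along the $j$-th arc. Under $Q\otimes Q$, as in Lemma 10, $rT_j/\theta$ is an average of absolute values of conditionally centered Gaussian variables with variance at most 1. Jensen's inequality gives $\mathbb E\exp((rT_j/\theta)^2/4)\le\sqrt2$. Under the chain, it follows that $\mathbb P(T_j>1/4)\le2d^{-4}$.

Finally, $\cos^N\theta\le d^{-8}$. So the last segment changes $\bar f$ by at most $1/4$ when $|y|\le2\sqrt d$. By a union bound, the event
$$\{|y|\le2\sqrt d,\ M_\xi(y)\le3/2\}$$
has probability $1-o(1)$.

Let $\sigma(y)$ be the probability of this event given $y$, and let $Y=F(X(Z,W))$. Since $\nu\le\frac43Q$ and the law of $Y$ is within $1/10$ of $Q$ in TV,
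$$\mathbb E\big[\sigma(Y)\mathbf 1_{|W|\le2\sqrt d}\big]\ge\tfrac34-\tfrac1{10}-o(1)\ge\tfrac12.\tag{7}$$

**Applying the log-Sobolev inequality.** View $Y$ as a $\lambda L_1$-Lipschitz function of $(z,w)$. Define
$$\chi_\xi=\min\Big\{1,\Big(3-\max\big\{|w|/\sqrt d,\ |Y|/\sqrt d,\ 2M_\xi(Y)-1\big\}\Big)_+\Big\},\qquad\psi_\xi=\chi_\xi\sqrt{k_\xi(Y)} .$$
The cutoff $\chi_\xi$ is $CL_1/r$-Lipschitz. The function $\psi_\xi$ is bounded and Lipschitz. It vanishes outside the set $V$ that Lemma 9 associates with $S=\{|y|\le3\sqrt d,\ M_\xi\le2\}$.

The sheets $V_g$ are separated, so each $\psi_\xi\mathbf 1_{V_g}$ is Lipschitz. Each sheet has measure at most $1/|\Gamma|$. Applying (1) on every sheet and summing gives
$$\log|\Gamma|\;\mathbb E\psi_\xi^2\le2\,\mathbb E|\nabla\psi_\xi|^2 .$$
Integrate over $\xi\sim Q^{\otimes N}$, using (7) on the left and (6) on the right. We obtain
$$cd\le CL_1^2\,(r^{-2}+\ell^4r^{-4})\le CL_1^2\ell^4r^{-4}.$$
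Thus $L_1L_2^2\ge cd^{3/2}/\ell^2$. Multiply by $L_1\ge c$ and take square roots. ∎

### A.4 Proof of Theorem 4

Part (a) was proved in A.2. For the other parts we use an elementary identity. If $u=\mathbb E\,e^{\Lambda}$ is a mixture, and $\langle\cdot\rangle$ denotes the average with weights proportional to $e^\Lambda$, then
$$\nabla\log u=\langle\nabla\Lambda\rangle,\qquad\nabla^2\log u=\langle\nabla^2\Lambda\rangle+\mathrm{Cov}(\nabla\Lambda)\succeq\langle\nabla^2\Lambda\rangle.\tag{8}$$

**Part (b).** By (8), the density $p^*$ satisfies $-\nabla^2\log p^*\preceq I$. The optimal map $T$ to $Q$ therefore has $0\preceq DT\preceq I$, and $p^*=q(T)\det DT$ almost everywhere.

Let $\eta=1/L_2$ and $F=(1-\eta)T+\eta\,\mathrm{id}$. This map is 1-Lipschitz and $\eta$-strongly monotone, so it is a $(1,L_2)$-flow. Since $DF\succeq DT$,
$$\log\frac{p^*(x)}{\hat p(x)}\le\frac{|F(x)|^2-|T(x)|^2}2\le\frac\eta2\big(|x|^2-|T(x)|^2\big).$$
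The expectation of the right side under $P_d^*$ is $\eta R^2m/2=R^2d/(4L_2)$.

**Part (c): a path of densities.** Put $\ell=\log(8d/\varepsilon)$, $A=2\sqrt\ell\,B$ and $x^\circ=R\mathbf1$. For $\phi\in\mathbb R^n$, let $O_\phi$ be coordinatewise multiplication by $e^{iA\phi}$. For $0\le t\le1/2$, let $p_t$ be the density of
$$O_{\sqrt tZ}\,x^\circ+\sqrt{1/2+t}\;W.$$
Then $p_0=\mathcal N(x^\circ,I/2)$. The law of $\sqrt{2\ell}Z_j$ modulo $2\pi$ has density $1+2\sum_{k\ge1}e^{-k^2\ell}\cos k\varphi$ relative to the uniform law. Hence $p_{1/2}$ is within $2ne^{-\ell}$ of $P_d^*$ in TV.

On $\mathbb R^{d+n}$, define
$$u_t(x,\phi)=p_t(O_\phi x)\ \propto\ \mathbb E\exp\Big(-\frac{|x-O_{\sqrt tZ-\phi}\,x^\circ|^2}{1+2t}\Big).\tag{9}$$
This is the convolution of $u_0$ with $\mathcal N(0,tI_{d+n})$. So $\partial_tu_t=\frac12\Delta u_t$, and $\nabla^2\log u_t\succeq-I/t$ by (8).

Let $v_t=-\frac12\nabla\log u_t$. By (8) and (9), its $x_j$-component has modulus at most $|x_j|+R$. Its $\phi$-component grows at most linearly in $x$. The trajectories of $v_t$ therefore exist on the whole time interval, in both directions. Along them, $|x|_\infty+R$ at most doubles, where $|x|_\infty=\max_j|x_j|$.

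Write $b=O_{\sqrt tZ-\phi}\,x^\circ$. The second derivative of $|x-b|^2$ in a direction $(\dot x,\dot\phi)$ is, with coordinatewise products,
$$2|\dot x+i(A\dot\phi)b|^2+2\,\mathrm{Re}\langle x-b,(A\dot\phi)^2b\rangle\le4|\dot x|^2+(6R^2+2R|x|_\infty)\,|A\dot\phi|^2 .$$
Where $|x|_\infty\le C\sqrt\ell$, (8) thus gives $\nabla^2\log u_t\succeq-MI$ with $M=C\ell^{3/2}\ge2$. Along trajectories in this region, Grönwall's lemma bounds the derivative of the flow of $v_t$ by
$$\exp\Big(\frac12\int_0^{1/2}\min(M,1/t)\,dt\Big)=\sqrt{eM/2}\le C\ell^{3/4}.\tag{10}$$

**Part (c): returning to $\mathbb R^d$.** Let $\Pi(x,\phi)=O_\phi x$. Consider the divergence-free fields $J_k(x)=i(Ae_k)x$, again with a coordinatewise product, and set
$$\Sigma(x)=I+\sum_kJ_k(x)J_k(x)^\top.$$
We have $D\Pi\,D\Pi^\top=\Sigma\circ\Pi$ and $u_t=p_t\circ\Pi$. So $\Pi$ sends the trajectories of $v_t$ to those of $\bar v_t=-\frac12\Sigma\nabla\log p_t$. The heat equation at $\phi=0$ reads
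$$\partial_tp_t=\tfrac12\Big(\Delta p_t+\sum_k(J_k\cdot\nabla)^2p_t\Big)=-\mathrm{div}(p_t\bar v_t).$$
The flow of $\bar v_t$ from time $0$ to time $1/2$ is therefore a diffeomorphism $T$ carrying $p_0$ to $p_{1/2}$.

Let $\mathcal K=\{|x-x^\circ|_\infty\le\sqrt\ell\}$. It has $p_0$-mass at least $1-me^{-\ell}$. Trajectories that start in its 1-neighborhood keep $|x|_\infty\le C\sqrt\ell$, and there $D\Pi$ has operator norm at most $C\ell$. By (10), $DT$ has operator norm at most $C\ell^2$ on this neighborhood.

**Part (c): making the bound global.** Multiply $\bar v_t$ by a smooth compactly supported cutoff that equals 1 on these trajectories. The resulting flow map $T'$ is bi-Lipschitz, and equals $T$ on the 1-neighborhood of $\mathcal K$.

For a closed convex set $\mathcal S$, let $\Psi_{\mathcal S}=(1-\eta)\,\mathrm{proj}_{\mathcal S}+\eta\,\mathrm{id}$. This is a 1-Lipschitz bijection with a Lipschitz inverse, and it fixes $\mathcal S$ pointwise. Let $\mathcal B\supset\mathcal K$ be a centered ball of radius $\varrho$, and set
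$$G_0=T'\circ\Psi_{\mathcal K}\circ\Psi_{\mathcal B}.$$

- If $|x|<2\varrho/\eta$, then $|\Psi_{\mathcal B}(x)|\le3\varrho$. So $\Psi_{\mathcal K}(\Psi_{\mathcal B}(x))$ is within $4\varrho\eta$ of $\mathcal K$.
- If $|x|>\varrho/\eta$, then $\Psi_{\mathcal B}$ is $2\eta$-Lipschitz near $x$.

Choose $\eta$ with $4\varrho\eta<1$ and $2\eta\,\mathrm{Lip}(T')\le1$. Then $G_0$ is locally, hence globally, $C\ell^2$-Lipschitz. It is a bi-Lipschitz bijection and equals $T$ on $\mathcal K$. The generator $G(y)=G_0(x^\circ+y/\sqrt2)$ has TV error at most $(m+2n)e^{-\ell}\le\varepsilon$. ∎

### A.5 Proofs of the corollaries

**Corollary 5.** Take the unit sphere with $\Gamma=\{\pm1\}$ and $\rho(v,v')=50\sqrt{n/2}\,|v-v'|$. Let $E(v)=50\sqrt n\,vv^\top$ and $s=3\sqrt n$, and use the operator norm as the seminorm.

Condition 1 holds because $50\sqrt2>60$. Condition 2 follows from
$$\|vv^\top-v'v'^\top\|=\sqrt{1-\langle v,v'\rangle^2}\ge\min_\pm|v\pm v'|/\sqrt2 .$$
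Condition 3 holds with $\Theta(z)=z/|z|$, $\Omega=\{|z|\ge\sqrt n/2\}$ and $\lambda=C$.

The standard bound $\mathbb E\lambda_{\max}(W)\le\sqrt{2n}$ and concentration give $\beta\le Ce^{-cn}$. Apply Theorem 1 with $t_\Gamma=0$. ∎

**Corollary 6.** By inner regularity, we may assume that $S_0$ is compact. Kirszbraun's theorem extends $F^{-1}|_{S_0}$ to an $L$-Lipschitz map $G$ on $\mathbb R^d$. Take $h$ from Lemma 10 and let $S=S_0\cap\{M_h\le2s\}$.

Outside a set of $Q$-measure at most $2e^{-d/(4L^2)}$, every $y\in S_0$ satisfies $F^{-1}(y)\in G(S)\cup\{D>s\}$. Lemma 9 applies with $L_1=1$ and $L_2=L$. It shows that this union has $P_d^*$-measure at most $e^{-cd/L}+e^{-2d}$. Hence
$$Q(S_0)\le\varepsilon+e^{-cd/L}+e^{-2d}+2e^{-d/(4L^2)}.\qquad∎$$

**Corollary 7.** (a) The proof of Theorem 1 treats the components separately. By (5), a component with $L_1\le e^{-3/2}/(R+3)$ gives $\{D\le s\}$ mass at most $e^{-d}$, and we take $S_i=\emptyset$ for it. Every other component has $L_2\le C\kappa$ and $\delta\ge c\sqrt d/\kappa$. The same event $A$ then gives the claim.

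(b) Extend $E$ by zeros, and take as seminorm the Euclidean norm of the first $d$ coordinates. Then $s$, $\beta$ and $\Gamma$ are unchanged, and $\lambda$ is still an absolute constant. Theorem 1 gives (4). ∎
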